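\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\nrm}[1]{|\!|\!|{#1}|\!|\!|}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sb}{\mathbb S}
\newcommand{\X}{\mathcal X}
\newcommand{\Pb}{\mathrm P}
\newcommand{\Qb}{\mathrm Q}
\newcommand{\lam}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\re}{\operatorname{re}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Backward errors for eigenvalues of palindromic matrix polynomials of arbitrary degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

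\noindent{\bf Abstract.} Given a $*$-palindromic or $*$-anti-palindromic matrix polynomial, $*\in\{T,H\}$, of any degree and of size $n\ge2$, we determine the smallest complex structure preserving perturbation that makes a given $\lam\in\C$ an eigenvalue with an eigenvector in a given subspace. A one-dimensional subspace gives the backward error of an eigenpair, and the whole space gives that of an eigenvalue. The formulas hold whenever a unitarily invariant norm of the coefficients is combined through an absolute norm. For $*=T$ and weighted Euclidean sums of spectral or Frobenius norms, the backward error is found by optimizing, over one real variable, an expression in one singular value of a matrix of size at most $2n\times2n$. This settles the eigenvalue backward error of $T$-palindromic polynomials of degree greater than two, for which the best earlier result was a lower bound, proved exact only under a simplicity hypothesis.

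\medskip\noindent{\bf Keywords.} Structured backward error, palindromic matrix polynomial, singular value, unitarily invariant norm

\medskip\noindent{\bf AMS subject classification:} 15A18, 15A22, 15A60, 65F15, 65F35.

\section{Introduction}

A number $\lam\in\C$ is an eigenvalue of the matrix polynomial $\Pb(z)=\sum_{j=0}^m z^jA_j$, $A_j\in\C^{n\times n}$, if $\Pb(\lam)x=0$ for some $x\ne0$. When $\lam$ and $x$ are only approximations, their backward error is the norm of the smallest $\Delta\Pb$ with $(\Pb(\lam)+\Delta\Pb(\lam))x=0$ \cite{Tis}. Palindromic polynomials, which occur for instance in the vibration analysis of rail tracks, have a symmetric spectrum \cite{MMMM}. For them it is natural to require that $\Delta\Pb$ be palindromic too.

Adhikari \cite[Theorems 3.2 and 3.6]{Adh} studied this structured backward error for a fixed pair $(\lam,x)$, measuring the coefficients in the Frobenius or the spectral norm. Li, Lin and Wang \cite{LLW} obtained formulas and bounds for the same problem, and Ahmad \cite{Ahm} treated nonlinear palindromic problems in the Frobenius norm. All these results need the vector $x$. To assess $\lam$ alone, or to draw structured pseudospectra, one must also minimize over $x$.

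This harder problem was taken up by Bora, Karow, Mehl and Sharma \cite{BKMS} for Euclidean sums of spectral norms. They solved it for $H$-palindromic polynomials of any degree, by an eigenvalue optimization whose number of variables grows with $m$. For complex $T$-palindromic polynomials they solved it when $m\le2$. Their reduction leads to a Rayleigh quotient under complex symmetric constraints, one for each pair of coefficients, and the formula of Karow \cite{Kar} handles only one such constraint. For general $m$, Prajapati and Sharma \cite{PS} derived a lower bound by optimizing an eigenvalue of a matrix of order $2n(m+1)$ over $2\lfloor(m-1)/2\rfloor+1$ real variables. They proved it exact when the optimal eigenvalue is simple; see also \cite{PS2}. We know of no unconditional formula for $m\ge3$.

In this paper we require $x$ to lie in a given subspace $\X\subset\C^n$, which includes both problems. We determine the resulting backward error for all four palindromic structures, every degree, every finite $\lam$ and every norm of the form (\ref{norm}) below. Throughout, $n\ge2$ and the perturbations are complex. The following special case of Theorem~\ref{thm:T} shows the type of result. Let $\Pb$ be $T$-palindromic and put
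$$\alpha=\frac14\sum_{j=0}^m|\lam^j+\lam^{m-j}|^2,\qquad \beta=\frac14\sum_{j=0}^m(|\lam|^j+|\lam|^{m-j})^2 .$$
If $0<\alpha<\beta$, the structured backward error $\eta$ of the eigenvalue $\lam$ in the norm $(\sum_j\|\Delta A_j\|_2^2)^{1/2}$ satisfies
\begin{equation}\label{intro}
\eta^2=\max_{t\ge0}\left\{\frac1\beta\,\sigma_{2n-1}^2\mat{\Pb(\lam)&tI\\ tI&\overline{\Pb(\lam)}}-\frac{t^2}{\beta-\alpha}\right\},
\end{equation}
where $\sigma_{2n-1}$ is the second smallest singular value. The function in braces has exactly one local maximizer on $[0,\infty)$, and no simplicity is assumed. In the remaining cases $\alpha=0$ and $\alpha=\beta$ we have $\eta=\sigma_{\min}(\Pb(\lam))/\sqrt\beta$.

The proof avoids the problem with many constraints by eliminating the coefficients first. For fixed $x$ the backward error depends only on $\|\Pb(\lam)x\|_2$ and $|x^T\Pb(\lam)x|$, and we then find the least value of the first quantity for each value of the second. The case where the second quantity is zero is Karow's theorem \cite{Kar}. The use of a second eigenvalue comes from that paper and has a precedent in the formula for the real stability radius \cite{Qiu}. For $*=H$ the same role is played by the Davis--Wielandt shell \cite{Dav}.

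Section~\ref{sec:pair} fixes the norms and treats a single vector. Section~\ref{sec:main} contains the main theorems and the minimal perturbations. Section~\ref{sec:comp} compares structured and unstructured errors. The lemmas on quadratic forms are proved in the appendix.

\section{Palindromic matrix polynomials and approximate eigenpairs}\label{sec:pair}

Fix $m\ge1$, $n\ge2$, $*\in\{T,H\}$ and $\ep\in\{1,-1\}$. Let $\Sb$ be the set of polynomials $\Qb(z)=\sum_{j=0}^mz^jQ_j$ with $Q_{m-j}=\ep Q_j^*$ for all $j$. These are the $*$-palindromic polynomials if $\ep=1$, and the $*$-anti-palindromic ones if $\ep=-1$. For a scalar, $a^T=a$ and $a^H=\overline a$. We write $\widetilde x=\overline x$ if $*=T$ and $\widetilde x=x$ if $*=H$, so that $x^*=\widetilde x^H$.

We call a norm {\it admissible} if it has the form
\begin{equation}\label{norm}
\nrm{\Qb}=N(\|Q_0\|,\ldots,\|Q_m\|),
\end{equation}
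where $\|\cdot\|$ is unitarily invariant and $N$ is an absolute norm on $\R^{m+1}$. We assume that $N$ is invariant under reversal of the coordinates. This loses nothing, since averaging $N$ with its reversal does not change the norm on $\Sb$. With respect to $\langle \mathrm Y,\Qb\rangle=\re\sum_j\operatorname{tr}(Y_j^HQ_j)$, the dual norm is $N^D(\|Y_0\|^D,\ldots,\|Y_m\|^D)$, where $D$ denotes duals. The main examples are
\begin{equation}\label{normM}
\nrm{\Qb}_M=\Big(\sum_{j=0}^m\omega_j^{-2}\|Q_j\|_M^2\Big)^{1/2},\qquad M\in\{F,2\},\quad \omega_j=\omega_{m-j}>0 .
\end{equation}
The norms of \cite{Adh} are those with $\omega_j=1$.

For $\Pb\in\Sb$, $\lam\in\C$ and a unit vector $x$, define
$$\eta^\Sb(\lam,x,\Pb)=\min\{\nrm{\Delta\Pb}:\Delta\Pb\in\Sb,\ (\Pb(\lam)+\Delta\Pb(\lam))x=0\}.$$
For a nonzero subspace $\X\subset\C^n$, define
$$\eta^\Sb(\lam,\X,\Pb)=\min\{\eta^\Sb(\lam,x,\Pb):x\in\X,\ \|x\|_2=1\}.$$
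The minima exist because the sets of feasible perturbations are closed and contain $-\Pb$. No regularity is assumed. A subscript $M$ indicates the norm (\ref{normM}). Throughout we put
$$B=\Pb(\lam),\qquad \zeta(x)=x^*Bx,\qquad \rho(x)=\big(\|Bx\|_2^2-|\zeta(x)|^2\big)^{1/2}.$$
Thus $Bx=\zeta(x)\widetilde x+\rho(x)u$ for some unit vector $u\perp\widetilde x$.

For $c\in\C$ and $s\ge0$ let
\begin{equation}\label{Y}
d_j(c)=c\overline\lam^{\,j}+\ep\big(c\overline\lam^{\,m-j}\big)^*,\qquad
Y_j(c,s)=\frac12\mat{d_j(c)&\ep s(\overline\lam^{\,m-j})^*\\ s\overline\lam^{\,j}&0}.
\end{equation}
The sum and the difference of the two singular values of $Y_j(c,s)$ are
\begin{equation}\label{sv}
\tfrac12\big(|d_j(c)|^2+s^2(|\lam|^j\pm|\lam|^{m-j})^2\big)^{1/2},
\end{equation}
as one sees from its Frobenius norm and determinant. Padding $Y_j$ with zeros to size $n\times n$, set
\begin{align*}
\psi(c,s)&=N^D\big(\|Y_0(c,s)\|^D,\ldots,\|Y_m(c,s)\|^D\big),\\
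\varphi(\zeta,\rho)&=\sup\{\re(\overline c\,\zeta)+s\rho:\ c\in\C,\ s\ge0,\ \psi(c,s)\le1\}.
\end{align*}
These functions depend on $\lam$, the structure and the norm, but not on $\Pb$. For example, the norm $\max_j\|Q_j\|_2/\omega_j$ used in \cite{Tis} gives
$$\psi(c,s)=\frac12\sum_{j=0}^m\omega_j\big(|d_j(c)|^2+s^2(|\lam|^j+|\lam|^{m-j})^2\big)^{1/2}.$$

\begin{theorem}\label{thm:pair}
For every admissible norm, every $\Pb\in\Sb$ and every unit vector $x$,
$$\eta^\Sb(\lam,x,\Pb)=\varphi(\zeta(x),\rho(x)).$$
The function $\varphi$ is nondecreasing in $\rho$. If $*=T$, then $\varphi(\zeta,\rho)=\varphi(|\zeta|,\rho)$.
\end{theorem}

\pf Put $\Qb=-\Delta\Pb$. We minimize $\nrm{\Qb}$ over $\Sb$ under the consistent real-linear constraint $\Qb(\lam)x=Bx$. By the duality theorem for minimum norm problems, the minimum equals
$$\sup\{\re(y^HBx):\ \chi(y)\le1\},\qquad \chi(y):=\max_{\Qb\in\Sb,\ \nrm{\Qb}\le1}\re\big(y^H\Qb(\lam)x\big).$$
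We have $\re(y^H\Qb(\lam)x)=\langle\mathrm W,\Qb\rangle$ with $W_j=\overline\lam^{\,j}yx^H$. The involution $\mathcal J:(Q_j)\mapsto(\ep Q_{m-j}^*)$ preserves both the inner product and the norm. Hence $\Pi=(I+\mathcal J)/2$ is a self-adjoint contractive projection onto $\Sb$, and $\chi(y)$ is the dual norm of $\Pi\mathrm W$.

Write $y=c\widetilde x+sv$ with $s\ge0$ and a unit vector $v\perp\widetilde x$. Then
$$(\Pi\mathrm W)_j=\tfrac12\big(\overline\lam^{\,j}yx^H+\ep(\overline\lam^{\,m-j})^*\widetilde xy^*\big)=\mat{\widetilde x&v}Y_j(c,s)\mat{x&\widetilde v}^H.$$
Both outer factors have orthonormal columns, so $\chi(y)=\psi(c,s)$ for every $v$. Moreover $\re(y^HBx)=\re(\overline c\,\zeta(x))+s\rho(x)\re(v^Hu)$ is largest for $v=u$. This proves the formula. Monotonicity holds because $s\ge0$. If $*=T$, then (\ref{sv}) shows that $\psi$ depends on $c$ only through $|c|$. \eop

For the norms (\ref{normM}) we need the numbers
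\begin{equation}\label{const}
\begin{gathered}
\alpha=\frac14\sum_{j=0}^m\omega_j^2|\lam^j+\ep\lam^{m-j}|^2,\qquad
\gamma_\pm=\frac14\sum_{j=0}^m\omega_j^2(|\lam|^j\pm|\lam|^{m-j})^2,\\
\beta_2=\gamma_+,\qquad \beta_F=\frac{\gamma_++\gamma_-}2=\frac12\sum_{j=0}^m\omega_j^2|\lam|^{2j}.
\end{gathered}
\end{equation}
Note that $\gamma_-\le\alpha\le\gamma_+$ and $\beta_M>0$. Write $\lam=|\lam|e^{i\theta}$, with $\theta=0$ if $\lam=0$. Multiplication by $i$ turns $H$-anti-palindromic polynomials into $H$-palindromic ones and preserves backward errors. So for $*=H$ we state the explicit formulas only for $\ep=1$.

\begin{corollary}\label{cor:pair}
Let $M\in\{F,2\}$. If $*=T$, then
\begin{equation}\label{pairT}
\eta_M^\Sb(\lam,x,\Pb)^2=\frac{\rho(x)^2}{\beta_M}+\frac{|\zeta(x)|^2}{\alpha}.
\end{equation}
If $*=H$, $\ep=1$ and $e^{-im\theta/2}\zeta(x)=\xi_1+i\xi_2$ with $\xi_1,\xi_2\in\R$, then
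\begin{equation}\label{pairH}
\eta_M^\Sb(\lam,x,\Pb)^2=\frac{\rho(x)^2}{\beta_M}+\frac{\xi_1^2}{\gamma_+}+\frac{\xi_2^2}{\gamma_-}.
\end{equation}
If a denominator vanishes, so does its numerator, and the term is read as $0$.
\end{corollary}

\pf The Frobenius norm is self-dual, and the dual of the spectral norm is the sum of the singular values. So (\ref{sv}) gives $\psi^2=\frac14\sum_j\omega_j^2|d_j(c)|^2+\beta_Ms^2$. For $*=T$ the first term is $\alpha|c|^2$. For $*=H$ write $c=e^{im\theta/2}(c_1+ic_2)$ with $c_1,c_2$ real. Then
\begin{equation}\label{dH}
d_j(c)=e^{i(m/2-j)\theta}\big(c_1(|\lam|^j+|\lam|^{m-j})+ic_2(|\lam|^j-|\lam|^{m-j})\big),
\end{equation}
and the first term is $\gamma_+c_1^2+\gamma_-c_2^2$. The Cauchy--Schwarz inequality now evaluates $\varphi$. The last assertion holds because the backward error is finite. \eop

\begin{remark}\rm
Corollary~\ref{cor:pair} belongs to the setting of \cite{Adh,LLW}, and we do not claim it as new. For $*=T$, $M=F$, $\omega_j=1$ and odd $m$ it is the formula of \cite[Theorem 3.2]{Adh}. The spectral norm values in that theorem, however, come from completing the Frobenius minimizer and need not be minimal. Take $\Pb(z)=\frac23(1+z)\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, $\lam=\frac12$ and $x=e_1$. The perturbation constructed there has squared norm $32/25$, whereas $\Delta\Pb=-\Pb$ attains the value $8/9$ given by (\ref{pairT}).
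\end{remark}

\section{Structured backward error of an approximate eigenvalue}\label{sec:main}

Let $k=\dim\X$ and let the columns of $V\in\C^{n\times k}$ be an orthonormal basis of $\X$. For the eigenvalue backward error take $V=I$. We shall use the identity
\begin{equation}\label{square}
\frac{(p+t)^2}{b}+\frac{t^2}{a-b}=\frac{p^2}{a}+\frac{a}{b(a-b)}\Big(t-\frac{b-a}{a}\,p\Big)^2,
\end{equation}
valid for $p,t\in\R$ and distinct $a,b>0$.

\subsection{$T$-palindromic and $T$-anti-palindromic matrix polynomials}

For $t\in\R$ let $\nu_1(t)\le\nu_2(t)$ be the two smallest singular values of
$$K(t)=\mat{BV&t\overline V\\ tV&\overline{BV}}\in\C^{2n\times2k},\qquad\text{and put}\qquad
\nu(t)=\begin{cases}\nu_1(t),&t\le0,\\ \nu_2(t),&t\ge0.\end{cases}$$
Since $\nu_1(0)=\nu_2(0)$, the function $\nu$ is well defined and continuous.

Let $\mathcal I$ be the set of values of $|\zeta(x)|$ on the unit sphere of $\X$. By the Takagi factorization its largest element is $p_{\max}=\frac12\|V^T(B+B^T)V\|_2$. If $k=1$, then $\mathcal I=\{p_{\max}\}$. If $k\ge2$, then $\mathcal I=[0,p_{\max}]$, because the sphere is connected and a quadratic form in two complex variables has a nontrivial zero.

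\begin{theorem}\label{thm:T}
Let $*=T$, $\ep=\pm1$, $\Pb\in\Sb$ and $\lam\in\C$.
\begin{enumerate}
\item[(a)] For every admissible norm,
$$\eta^\Sb(\lam,\X,\Pb)=\min_{p\in\mathcal I}\varphi(p,R(p)),\qquad R(p)^2=\sup_{t\in\R}\big\{\nu(t)^2-(p+t)^2\big\}.$$
\item[(b)] For $M\in\{F,2\}$ and $\beta=\beta_M$, the value of $\eta_M^\Sb(\lam,\X,\Pb)^2$ is given by
\begin{center}\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|c|c|c|}\hline
(i)&$\alpha=0$ or $\alpha=\beta$&$\sigma_{\min}(BV)^2/\beta$\\ \hline
(ii)&$0<\alpha<\beta$&$\displaystyle\max_{t\ge0}\Big\{\frac{\nu_2(t)^2}{\beta}-\frac{t^2}{\beta-\alpha}\Big\}$\\ \hline
(iii)&$\alpha>\beta$ (only for $M=F$)&$\displaystyle\min_{t\ge0}\Big\{\frac{\nu_1(t)^2}{\beta}+\frac{t^2}{\alpha-\beta}\Big\}$\\ \hline
\end{tabular}
\end{center}
In (ii) and (iii) the extremum is attained at some $t_0\le|\beta-\alpha|\,p_{\max}/\alpha$. In (ii), $t_0$ is the only local maximizer on $[0,\infty)$.
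\end{enumerate}
\end{theorem}

\pf (a) By Lemma~\ref{lem:env}, $R(p)$ is the least value of $\rho(x)$ over the unit vectors $x\in\X$ with $|\zeta(x)|=p$. The assertion follows from Theorem~\ref{thm:pair}, since $\varphi$ is nondecreasing in $\rho$.

(b) Abbreviate $\eta(x)=\eta_M^\Sb(\lam,x,\Pb)$ and $\eta=\eta_M^\Sb(\lam,\X,\Pb)$. In case (i), formula (\ref{pairT}) reads $\eta(x)^2=\|Bx\|_2^2/\beta$, and we are done. In the other cases put
$$\Phi(t)=\frac{\nu(t)^2}{\beta}+\frac{t^2}{\alpha-\beta},\qquad t_x=\frac{\beta-\alpha}{\alpha}\,|\zeta(x)|.$$
Lemma~\ref{lem:weak}, (\ref{square}) and (\ref{pairT}) give, for all $t\in\R$ and all unit $x\in\X$,
\begin{equation}\label{key}
\Phi(t)\le\eta(x)^2+\frac{\alpha}{\beta(\alpha-\beta)}(t-t_x)^2 .
\end{equation}
Equality holds exactly when $\nu(t)^2=\rho(x)^2+(|\zeta(x)|+t)^2$.

Consider (ii). The last coefficient in (\ref{key}) is negative. So $\Phi\le\eta^2$ everywhere, and $\Phi(t)\to-\infty$ as $t\to\infty$. In particular $\Phi$ has a local maximizer on $[0,\infty)$. Let $t_0$ be any such point and put $p=\alpha t_0/(\beta-\alpha)$. With $g(t)=\nu(t)^2-t^2$ we have $\beta\Phi(t)=g(t)-\alpha t^2/(\beta-\alpha)$. We claim that the one-sided derivatives of $g$ satisfy
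\begin{equation}\label{stat}
g'_+(t_0)\le2p\le g'_-(t_0).
\end{equation}
For $t_0>0$ this is the first order condition for a maximum. For $t_0=0$ that condition gives the first inequality. For the second, apply Lemma~\ref{lem:weak} to a minimizer of $\|Bx\|_2$. This gives $g(t)\le g(0)$ for $t<0$, so $g'_-(0)\ge0$.

By (\ref{stat}) and Lemma~\ref{lem:att} there is a unit $x\in\X$ with $|\zeta(x)|=p$ and $\nu(t_0)^2=\rho(x)^2+(p+t_0)^2$. Then $t_x=t_0$, and (\ref{key}) is an equality at $t_0$. Hence $\Phi(t_0)=\eta(x)^2\ge\eta^2$, and so $\Phi(t_0)=\eta^2$. For this $x$, (\ref{key}) also shows that $\Phi(t)<\Phi(t_0)$ for $t\ne t_0$. Every local maximizer is therefore the strict global one. The bound on $t_0$ follows from $t_0=t_x$.

Consider (iii). If $x$ is optimal, then $t_x\le0$, and (\ref{key}) gives $\Phi(t_x)\le\eta^2$. Conversely, let $t\le0$. By (\ref{Kt}) there is a unit $x\in\X$ with
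$$\nu_1(t)^2=\rho(x)^2+|\zeta(x)+t|^2\ge\rho(x)^2+(|\zeta(x)|+t)^2 .$$
Now (\ref{square}) gives $\Phi(t)\ge\eta(x)^2\ge\eta^2$. Hence $\eta^2=\min_{t\le0}\Phi(t)$, and the minimum is attained at $t_x$ for an optimal $x$. Finally $\nu_1$ is even, since $K(-t)$ is obtained from $K(t)$ by changing the signs of the second block row and column. \eop

\begin{remark}\rm
For $V=I$, $M=2$, $\ep=1$ and $\omega_j=1$, case (ii) is formula (\ref{intro}). In this case every $t\ge0$ gives a lower bound, and a golden section search on the stated interval converges to the optimum. We do not assert unimodality in case (iii). In both cases the proof also yields an optimal $x$, taken from a singular subspace of the real-linear map $x\mapsto Bx+t\overline x$ at the optimal $t$.
\end{remark}

The same argument covers the other structures considered in \cite{PS}.

\begin{corollary}\label{cor:alt}
Let $\ep_0,\ldots,\ep_m\in\{1,-1\}$, and replace $\Sb$ by the set of polynomials with $Q_j^T=\ep_jQ_j$ for all $j$. This includes the $T$-even, $T$-odd and skew-symmetric polynomials. Then Theorem~\ref{thm:T} holds with
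$$Y_j(c,s)=\frac{\overline\lam^{\,j}}2\mat{(1+\ep_j)c&\ep_js\\ s&0},\qquad
\alpha=\sum_{j:\,\ep_j=1}\omega_j^2|\lam|^{2j},\qquad \beta_2=2\beta_F=\sum_{j=0}^m\omega_j^2|\lam|^{2j}.$$
Here $N$ and the weights need not be invariant under reversal.
\end{corollary}

\pf Use the involution $(Q_j)\mapsto(\ep_jQ_j^T)$ in the proof of Theorem~\ref{thm:pair}. It produces the stated $Y_j$, and for the norms (\ref{normM}) it gives $\psi^2=\alpha|c|^2+\beta_Ms^2$. So Theorem~\ref{thm:pair} and (\ref{pairT}) hold. The proof of Theorem~\ref{thm:T} uses the structure in no other way. \eop

\subsection{$H$-palindromic and $H$-anti-palindromic matrix polynomials}

Let $\mathcal W$ be the numerical range of $V^HBV$, and put
$$C=e^{-im\theta/2}B,\qquad \nu_C(w)=\sigma_{\min}((C-wI)V),\qquad \delta=\frac{\gamma_+-\gamma_-}2=\frac{|\lam|^m}2\sum_{j=0}^m\omega_j^2 .$$

\begin{theorem}\label{thm:H}
Let $*=H$, $\Pb\in\Sb$ and $\lam\in\C$.
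\begin{enumerate}
\item[(a)] For $\ep=\pm1$ and every admissible norm, $\eta^\Sb(\lam,\X,\Pb)=\min_{\zeta\in\mathcal W}\varphi(\zeta,R(\zeta))$, where
$$R(\zeta)^2=\sup_{w\in\C}\big\{\sigma_{\min}((B-wI)V)^2-|\zeta-w|^2\big\}.$$
\item[(b)] For $\ep=1$, the value of $\eta_M^\Sb(\lam,\X,\Pb)^2$ is given by the following table, in which $\tau$ and $t$ range over $\R$.
\begin{center}\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|c|c|c|}\hline
&$M=2$&$M=F$\\ \hline
$\lam=0$&$\nu_C(0)^2/\beta_2$&$\nu_C(0)^2/\beta_F$\\ \hline
$|\lam|=1$&$\nu_C(0)^2/\beta_2$&$\displaystyle\min_\tau\Big\{\frac{\nu_C(\tau)^2}{\beta_F}+\frac{\tau^2}\delta\Big\}$\\ \hline
otherwise&$\displaystyle\max_t\Big\{\frac{\nu_C(it)^2}{\beta_2}-\frac{t^2}{2\delta}\Big\}$&$\displaystyle\min_\tau\max_t\Big\{\frac{\nu_C(\tau+it)^2}{\beta_F}+\frac{\tau^2-t^2}\delta\Big\}$\\ \hline
\end{tabular}
\end{center}
In the last row the functions in braces are concave in $t$.
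\end{enumerate}
\end{theorem}

\pf Part (a) follows from Theorem~\ref{thm:pair} and Lemma~\ref{lem:DW}. For (b) we start from (\ref{pairH}) and
$$\|(C-(\tau+it)I)x\|_2^2=\rho(x)^2+(\xi_1-\tau)^2+(\xi_2-t)^2 .$$
If $\lam=0$, all the denominators in (\ref{pairH}) are equal. If $|\lam|=1$, then $\gamma_-=0$ and $\xi_2=0$. Since $\beta_2=\gamma_+$, this gives the three entries that involve $\nu_C(0)$.

For $\lam\ne0$ we have $\gamma_+-\beta_F=\delta>0$, and (\ref{square}) gives
\begin{equation}\label{xi1}
\frac{\xi_1^2}{\gamma_+}=\min_\tau\Big\{\frac{(\xi_1-\tau)^2}{\beta_F}+\frac{\tau^2}\delta\Big\}.
\end{equation}
Interchanging the minima over $x$ and $\tau$ gives the entry for $|\lam|=1$ and $M=F$.

Now let $|\lam|\notin\{0,1\}$, so that $0<\gamma_-<\beta:=\beta_M$. By (\ref{square}),
$$\frac{\rho(x)^2+(\xi_1-\tau)^2}{\beta}+\frac{\xi_2^2}{\gamma_-}
=\max_t\Big\{\frac{\|(C-\tau I)x\|_2^2-2t\xi_2+t^2}{\beta}-\frac{t^2}{\beta-\gamma_-}\Big\}.$$
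Fix $\tau$. The expression in braces is a strictly concave quadratic in $t$, and it is affine in the pair $(\|(C-\tau I)x\|_2^2,\xi_2)$. As $x$ runs over the unit sphere of $\X$, this pair fills a compact convex set, by the Toeplitz--Hausdorff theorem. The maximizing values of $t$ stay in a bounded interval. By the minimax theorem, the minimum over $x$ of the left side therefore equals
$$\max_t\Big\{\frac{\nu_C(\tau+it)^2}\beta-\frac{t^2}{\beta-\gamma_-}\Big\}.$$
The function in braces is concave, being a minimum of concave functions. For $M=2$ take $\tau=0$ and use $\beta-\gamma_-=2\delta$. For $M=F$ use $\beta-\gamma_-=\delta$, add $\tau^2/\delta$, minimize over $\tau$ and apply (\ref{xi1}). \eop

For $M=2$ and $\X=\C^n$, the quantity in (b) was first determined in \cite{BKMS}. The gain in that case is that one variable and an $n\times n$ matrix suffice for every degree.

\subsection{Minimal perturbations}

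Let $x\in\X$ be an optimal unit vector. Write $Bx=\zeta\widetilde x+\rho u$ as in Section~\ref{sec:pair}, and put $Z=[x,\ \widetilde u]$ and $\widetilde Z=[\widetilde x,\ u]$. Let $\mu=e^{-i\theta}$ and $b_j=|\lam|^j+|\lam|^{m-j}$.

\begin{corollary}\label{cor:pert}
For each of the four palindromic structures and every admissible norm, there is a minimal perturbation of the form $\Delta A_j=-\widetilde ZD_jZ^H$ with $D_j\in\C^{2\times2}$.

For the norms (\ref{normM}), let $s=\rho/\beta_M$. Let $c=\zeta/\alpha$ if $*=T$, and $c=e^{im\theta/2}(\xi_1/\gamma_++i\xi_2/\gamma_-)$ if $*=H$ and $\ep=1$, with $0/0=0$. Then one may take $D_j=\omega_j^2Y_j(c,s)$ for $M=F$, and
$$D_j=\frac{\omega_j^2}2\mat{d_j(c)&\ep sb_j(\mu^{m-j})^*\\ sb_j\mu^j&-\ep\mu^j(\mu^{m-j})^*\,\overline{d_j(c)}}\qquad\text{for }M=2 .$$
\end{corollary}

\pf Let $-\Qb$ be a minimal perturbation for $(\lam,x)$. Replacing $Q_j$ by $\widetilde Z\widetilde Z^HQ_jZZ^H$ preserves the structure and the equation $\Qb(\lam)x=Bx$, and it does not increase the norm. This proves the first assertion.

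For the explicit choices, $d_{m-j}(c)=\ep d_j(c)^*$ implies $D_{m-j}=\ep D_j^*$. Pair the indices $j$ and $m-j$, and use (\ref{dH}) when $*=H$. This gives
$$\tfrac12\sum_j\omega_j^2\lam^jd_j(c)=\zeta,\qquad \tfrac12\sum_j\omega_j^2|\lam|^{2j}=\beta_F,\qquad \tfrac12\sum_j\omega_j^2|\lam|^jb_j=\beta_2 .$$
Hence $\sum_j\lam^jD_je_1=[\zeta,\ \rho]^T$, that is, $\Delta\Pb(\lam)x=-Bx$. For $M=2$, the matrix $D_j$ is $\frac12\omega_j^2(|d_j(c)|^2+s^2b_j^2)^{1/2}$ times a unitary matrix. So for both norms $\nrm{\Delta\Pb}_M^2=\psi(c,s)^2$, which is the value in Corollary~\ref{cor:pair}. \eop

\section{Structured and unstructured backward errors}\label{sec:comp}

Let $*=T$, $M=2$ and $\X=\C^n$, and let $\sigma_n\le\sigma_{n-1}$ be the two smallest singular values of $B$. The unstructured backward error of $\lam$ is $\sigma_n/\sqrt{2\beta_F}$. By (\ref{pairT}), the ratio of structured to unstructured error for a {\it pair} can be arbitrarily large when $\alpha$ is small, for instance near $\lam=-\ep$ when $m$ is odd. For an {\it eigenvalue}, the next theorem and $\beta_2\ge\beta_F$ show that the ratio is at most $\sqrt2\,\sigma_{n-1}/\sigma_n$ whenever $\sigma_n>0$.

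\begin{theorem}\label{thm:comp}
Let $*=T$, $\Pb\in\Sb$, $\beta=\beta_2$ and $\eta=\eta_2^\Sb(\lam,\C^n,\Pb)$. Then $\sigma_n^2\le\beta\eta^2\le\sigma_{n-1}^2$. If $0<\alpha<\beta$ and $\kappa=\beta/\alpha-1$, then
\begin{equation}\label{sharp}
\beta\eta^2\le\min_{0\le\ell\le1}\big\{\ell\sigma_n^2+(1-\ell)\sigma_{n-1}^2+\kappa\ell^2\sigma_n^2\big\}.
\end{equation}
For every such $\lam$, every odd $n\ge3$ and all prescribed values $0\le\sigma_n\le\sigma_{n-1}$, some $\Pb\in\Sb$ attains equality in (\ref{sharp}).
\end{theorem}

\pf The lower bound follows from (\ref{pairT}) and $\alpha\le\beta$. If $\alpha\in\{0,\beta\}$, then $\beta\eta^2=\sigma_n^2$. So let $0<\alpha<\beta$.

A unit right singular vector for $\sigma_n$ has $|\zeta(x)|\le\sigma_n$. The span of two orthonormal right singular vectors for $\sigma_n$ and $\sigma_{n-1}$ contains a unit $x$ with $\zeta(x)=0$. Applying Lemma~\ref{lem:weak} to these two vectors, we obtain for $t\ge0$ and $0\le\ell\le1$
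$$\nu_2(t)^2-t^2\le\ell(\sigma_n^2+2t\sigma_n)+(1-\ell)\sigma_{n-1}^2 .$$
By Theorem~\ref{thm:T}, $\beta\eta^2=\max_{t\ge0}\{\nu_2(t)^2-t^2-t^2/\kappa\}$. This gives (\ref{sharp}), and $\ell=0$ gives $\beta\eta^2\le\sigma_{n-1}^2$.

For equality let $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $B=\sigma_n\oplus\sigma_{n-1}J\oplus\cdots\oplus\sigma_{n-1}J$. For a unit $x$ with $|x_1|^2=\ell$, (\ref{pairT}) shows that $\beta\eta_2^\Sb(\lam,x,\Pb)^2$ is the expression in braces in (\ref{sharp}). It remains to realize $B$ as $\Pb(\lam)$. Put
$$\alpha'=\frac14\sum_j\omega_j^2|\lam^j-\ep\lam^{m-j}|^2=\gamma_++\gamma_--\alpha>0 .$$
The coefficients
$$A_j=\omega_j^2\Big(\overline{(\lam^j+\ep\lam^{m-j})}\,\frac{B+B^T}{4\alpha}+\overline{(\lam^j-\ep\lam^{m-j})}\,\frac{B-B^T}{4\alpha'}\Big)$$
define a polynomial $\Pb\in\Sb$ with $\Pb(\lam)=B$. \eop

\begin{example}\rm
Let $\Pb(z)=A+z^3A^T$ with $A=1\oplus\sqrt2J$, and take $\lam=i$ and $\omega_j=1$. Then $\alpha=2$, $\beta_2=4$ and $\nu_2(t)^2=\min\{(\sqrt2+t)^2,\,4+t^2\}$. Theorem~\ref{thm:T} gives $t_0=1/\sqrt2$ and $\eta^2=7/8$. At $t_0$ the singular value $\nu_2$ has multiplicity five. The squared unstructured error is $1/2$. The vector $e_1$, which is optimal without structure, has squared structured error $1$.
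\end{example}

\section{Conclusion}

We have determined the structured backward error of a finite approximate eigenvalue, with the eigenvector confined to any subspace, for the four palindromic structures, all degrees and all admissible norms. For the norms (\ref{normM}) the optimization involves at most one real variable, except in the case $*=H$, $M=F$, where it involves at most two. We have not treated real perturbations, nor the general Rayleigh quotient problem with several symmetric constraints posed in \cite{PS}.

\appendix
\section{Appendix}

In the first three lemmas $*=T$, and $B\in\C^{n\times n}$ is arbitrary. Regard $\X$ as a real Euclidean space of dimension $2k$, with the quadratic forms $h(x)=\|Bx\|_2^2$ and $q(x)=\re(x^TBx)$. For $x=Vy$, the matrix $K(t)$ sends $(y,\overline y)$ to $(w,\overline w)$, where $w=Bx+t\overline x$. Hence $K(t)$ is unitarily equivalent to a real matrix of the map $x\mapsto Bx+t\overline x$ on $\X$, and it has the same singular values. For unit $x$,
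\begin{equation}\label{Kt}
\|Bx+t\overline x\|_2^2=h(x)+2tq(x)+t^2=\rho(x)^2+|\zeta(x)+t|^2 .
\end{equation}
Thus $g(t)=\nu(t)^2-t^2$ is the smallest eigenvalue of the form $h+2tq$ for $t\le0$, and the second smallest for $t\ge0$.

\begin{lemma}\label{lem:weak}
For every $t\in\R$ and every unit $x\in\X$ we have $\nu(t)^2\le\rho(x)^2+(|\zeta(x)|+t)^2$. Equivalently, $g(t)\le h(x)+2t|\zeta(x)|$.
\end{lemma}

\pf On the unit circle $\{e^{i\phi}x\}$ of the real plane $\C x$, the form $h+2tq$ takes the values $h(x)+2t\re(e^{2i\phi}\zeta(x))$. The number $h(x)+2t|\zeta(x)|$ is their minimum if $t\le0$ and their maximum if $t\ge0$. Apply the Courant--Fischer theorem. \eop

We use the following fact from first order perturbation theory \cite[Chapter II]{Kato}. Let $g_0$ be an eigenvalue of $h+2t_0q$ with eigenspace $E$, and let $q_1,\ldots,q_r$ be the eigenvalues of $q|_E$. Then the eigenvalues of $h+2tq$ near $g_0$ are $g_0+2(t-t_0)q_i+o(|t-t_0|)$. In particular $g$ has one-sided derivatives everywhere, and each is twice an eigenvalue of the corresponding $q|_E$.

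\begin{lemma}\label{lem:att}
Let $t_0\in\R$ and $p\ge0$ satisfy $g'_+(t_0)\le2p\le g'_-(t_0)$. Then there is a unit $x\in\X$ with $|\zeta(x)|=p$ and $\nu(t_0)^2=\rho(x)^2+(p+t_0)^2$.
\end{lemma}

\pf Let $E$ be the eigenspace of $h+2t_0q$ for $g(t_0)$. By the fact above, $p$ lies between the extreme eigenvalues of $q|_E$. So some unit $x\in E$ has $q(x)=p$. By (\ref{Kt}), it suffices to find a unit $x\in E$ with $\zeta(x)=p$ when $t_0\ne0$, and with $|\zeta(x)|=p$ when $t_0=0$.

Let $t_0\ne0$. The eigenvector $x$ is a critical point of $h+2t_0q$ on the unit sphere. Differentiating along $e^{i\phi}x$ at $\phi=0$ gives $-4t_0\im\zeta(x)=0$. Hence $\zeta(x)=q(x)=p$.

Let $t_0=0$. Then $E$ is a complex subspace. If $\dim_\C E\ge2$, the unit sphere of $E$ is connected and contains both a zero of $\zeta$ and the vector $x$, for which $|\zeta(x)|\ge p$. So $|\zeta|$ takes the value $p$ on it. If $\dim_\C E=1$, then $|\zeta|$ has a constant value $p_0$ on this sphere, and $q|_E$ has eigenvalues $\pm p_0$. The two smallest eigenvalues of $h+2tq$ are then $g(0)\pm2|t|p_0+o(|t|)$. By the definition of $\nu$, we get $g(t)=g(0)+2tp_0+o(|t|)$ on both sides of $0$. Hence $p=p_0$. \eop

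\begin{lemma}\label{lem:env}
For every $p\in\mathcal I$,
$$\min\{\rho(x)^2:\ x\in\X,\ \|x\|_2=1,\ |\zeta(x)|=p\}=\sup_{t\in\R}\{\nu(t)^2-(p+t)^2\}.$$
\end{lemma}

\pf Let $f(p)$ be the minimum of $h$ under the same constraints, and let $G(p)=\sup_t\{g(t)-2tp\}$. After adding $p^2$ to both sides, the claim reads $f(p)=G(p)$. Lemma~\ref{lem:weak} gives $G\le f$. If $k=1$, that lemma is an equality for all $t$. If $p_{\max}=0$, then $q=0$ and $g$ is the constant $\min h$. In both cases we are done, so let $k\ge2$ and $p_{\max}>0$.

Suppose $0<p<p_{\max}$. Lemma~\ref{lem:weak}, applied to a vector with $\zeta=0$, shows that $g(t)-2tp\to-\infty$ as $t\to+\infty$. Applied to a vector with $|\zeta|=p_{\max}$, it shows the same as $t\to-\infty$. So the supremum is attained at some $t_0$, where $g'_+(t_0)\le2p\le g'_-(t_0)$. Lemma~\ref{lem:att} gives a unit $x$ with $|\zeta(x)|=p$ and $h(x)=g(t_0)-2t_0p$. Thus $f(p)\le G(p)$.

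Finally let $p_e$ be an endpoint of $\mathcal I$. The function $f$ is lower semicontinuous, by compactness of the sphere, and $G$ is convex and finite on $\mathcal I$. Letting $p\to p_e$ through interior points, we obtain
$$f(p_e)\le\liminf f(p)=\liminf G(p)\le G(p_e).$$
This completes the proof. \eop

The last lemma restates the convexity properties of the Davis--Wielandt shell \cite{Dav}. We include the short proof.

\begin{lemma}\label{lem:DW}
Let $*=H$. For every $\zeta\in\mathcal W$,
$$\min\{\rho(x)^2:\ x\in\X,\ \|x\|_2=1,\ \zeta(x)=\zeta\}=\sup_{w\in\C}\{\sigma_{\min}((B-wI)V)^2-|\zeta-w|^2\}.$$
\end{lemma}

\pf Let $f(\zeta)$ be the minimum of $h(x)=\|Bx\|_2^2$ under the same constraints, with $f=+\infty$ outside $\mathcal W$. This function is lower semicontinuous. To see that it is convex, take independent unit vectors $x_1,x_2\in\X$ and $\ell\in[0,1]$. The positive semidefinite operators of trace one on their span form a three-dimensional ball, whose boundary consists of the projections $xx^H$. Both $\zeta(\cdot)$ and $h$ extend to affine functions on this ball.

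The level set of $\zeta(\cdot)$ through $\ell x_1x_1^H+(1-\ell)x_2x_2^H$ is the intersection of the ball with an affine subspace of dimension at least one. So the minimum of $h$ on this level set is attained on the boundary of the ball. This yields a unit $x$ with
$$\zeta(x)=\ell\zeta(x_1)+(1-\ell)\zeta(x_2),\qquad h(x)\le\ell h(x_1)+(1-\ell)h(x_2).$$
Hence $f$ is convex, and it equals its biconjugate:
$$f(\zeta)=\sup_w\Big\{2\re(\overline w\zeta)+\min_x\big(h(x)-2\re(\overline w\zeta(x))\big)\Big\}.$$
The inner minimum is $\sigma_{\min}((B-wI)V)^2-|w|^2$. Subtracting $|\zeta|^2$ gives the claim. \eop

\begin{thebibliography}{99}
\bibitem{Adh} B. Adhikari, Backward errors and linearizations for palindromic matrix polynomials, arXiv:0812.4154, 2008.
\bibitem{Ahm} Sk. S. Ahmad, Perturbation analysis for palindromic and anti-palindromic nonlinear eigenvalue problems, Electron. Trans. Numer. Anal., 51 (2019), pp. 151--168.
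\bibitem{BKMS} S. Bora, M. Karow, C. Mehl and P. Sharma, Structured eigenvalue backward errors of matrix pencils and polynomials with palindromic structures, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 393--416.
\bibitem{Dav} C. Davis, The shell of a Hilbert-space operator, Acta Sci. Math. (Szeged), 29 (1968), pp. 69--86.
\bibitem{Kar} M. Karow, $\mu$-values and spectral value sets for linear perturbation classes defined by a scalar product, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 845--865.
\bibitem{Kato} T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, Berlin, 1976.
\bibitem{LLW} R.-C. Li, W.-W. Lin and C.-S. Wang, Structured backward error for palindromic polynomial eigenvalue problems, Numer. Math., 116 (2010), pp. 95--122.
\bibitem{MMMM} D. S. Mackey, N. Mackey, C. Mehl and V. Mehrmann, Structured polynomial eigenvalue problems: good vibrations from good linearizations, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 1029--1051.
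\bibitem{PS} A. Prajapati and P. Sharma, Optimizing Rayleigh quotient with symmetric constraints and their applications to perturbations of the structured polynomial eigenvalue problem, arXiv:2106.13717, 2021.
\bibitem{PS2} A. Prajapati and P. Sharma, Structured eigenvalue backward errors for rational matrix polynomials with symmetry structures, arXiv:2208.13420, 2022.
\bibitem{Qiu} L. Qiu, B. Bernhardsson, A. Rantzer, E. J. Davison, P. M. Young and J. C. Doyle, A formula for computation of the real stability radius, Automatica, 31 (1995), pp. 879--890.
\bibitem{Tis} F. Tisseur, Backward error and condition of polynomial eigenvalue problems, Linear Algebra Appl., 309 (2000), pp. 339--361.
\end{thebibliography}

\end{document}
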